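\documentclass[11pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{\bf Convergence of a Frank-Wolfe Algorithm in Banach Spaces without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu proved that the Frank-Wolfe algorithm minimizes a convex function $f+g$ over a weakly compact convex subset $C$ of a Banach space, provided $f$ has a uniformly continuous Fr\'echet derivative on $C$. In this paper the smoothness assumption is removed altogether. We average the linearizations of $f$ and select the stepsizes by a new rule, which keeps the duality gap below a decreasing ceiling. The resulting algorithm uses one subgradient and one Frank-Wolfe subproblem per iteration, and its values converge to the minimum for every continuous convex $f$, in every Banach space. This property characterizes weak compactness of $C$, and it fails for open loop stepsizes. Without being given any constant, the same algorithm has the rate $O(1/k^{\sigma-1})$ as soon as the curvature constant of order $\sigma$ is finite near the optimal level. For the algorithm without averaging we show that Fr\'echet differentiability suffices under the Armijo rule, that it does not suffice under line minimization or the open loop rule, and that G\^ateaux differentiability does not suffice under any rule.
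\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm (FWA) \cite{FW} minimizes a convex function over a convex set by solving a sequence of linearized problems over that set. As it needs no projection, it makes sense in any real Banach space $X$. Let $C\subset X$ be closed, bounded and convex, and consider the problem
\begin{equation}\label{P}
\min_{x\in C}\ \varphi(x):=f(x)+g(x),
\end{equation}
where $f$ and $g$ belong to the class $\Gamma_0(X)$ of proper, lower semicontinuous, convex functions. Put $\varphi^*=\inf_C\varphi$. For differentiable $f$, FWA (in the generalized form of \cite{BLM} if $g\ne0$) reads
\begin{equation}\label{FWA}
\left\{\begin{aligned}
&\bar x_k\in\arg\min_{x\in C}\ \langle f'(x_k),x\rangle+g(x),\\
&x_{k+1}=x_k+\gamma_k(\bar x_k-x_k).
\end{aligned}\right.
\end{equation}
The natural assumption on $C$ is weak compactness: by James' theorem \cite{James}, it holds exactly when every continuous linear functional attains its minimum on $C$.

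Xu \cite[Theorems 3.2, 3.3, 5.1, 5.2]{Xu} proved that $\varphi(x_k)\to\varphi^*$ if the Fr\'echet derivative $f'$ is uniformly continuous on $C$. The stepsizes may be found by line minimization, or may follow the open loop rule $\gamma_k\to0$, $\sum\gamma_k=\infty$. Xu also obtained the rate $O(1/k^{\sigma-1})$ when $f$ has a finite curvature constant of order $\sigma\in(1,2]$ over all of $C$ \cite[Theorems 4.9, 5.4]{Xu}. Some smoothness is needed for (\ref{FWA}), since Nesterov \cite{Ne18} showed that it may fail in the plane when gradients are replaced with subgradients.

Later work on differentiable objectives includes parameter-free and affine invariant rates \cite{ILH,Pe23}, backtracking in dual Banach spaces for weak$^*$ continuous $f$ under further assumptions on $f'$ \cite{KW}, and line searches for continuously differentiable $f$ in finite dimensions \cite{Ya}. For nonsmooth and weakly smooth objectives, projection-free methods are given in \cite{TJNO,OS,AN,Zhao}. In particular, Zhao \cite{Zhao} obtains the optimal Euclidean rate $O(k^{-(1+\nu)/2})$ for $\nu$-H\"older subgradients, $0\le\nu\le1$. These methods rely on the Euclidean norm and on a global Lipschitz or H\"older bound.

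A device which needs no norm is to average the successive linearizations of $f$; see Lan \cite{Lan}, Pe\~na \cite{Pe19}, and Li, Sadeghi and Giannakis \cite{LSG}, who analyze it under smoothness or curvature assumptions. It is a form of fictitious play. The classical convergence theorems for fictitious play \cite{Ro,Da}, and the recent extension \cite{Ho}, need compactness for the norm topology. We know of no published result which covers (\ref{P}) for an arbitrary continuous convex $f$ and an arbitrary weakly compact convex $C$.

This paper provides such a result. Its contributions are as follows.
\begin{itemize}
\item \emph{Convergence without smoothness.} We introduce a stepsize rule, the ceiling rule, under which the averaged algorithm satisfies $\varphi(x_k)\to\varphi^*$ for every continuous convex $f$ and every weakly compact convex $C$ (Theorem \ref{th:main}). The function $f$ need not be differentiable, Lipschitz, or even bounded on $C$, and nothing is assumed about $X$. The conclusion characterizes weak compactness (Theorem \ref{th:nec}), and averaging with open loop stepsizes does not achieve it (Example \ref{eg:open}).
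\item \emph{Rate under a local hypothesis.} The same algorithm has the rate $O(1/k^{\sigma-1})$ if the curvature is finite merely at nearly optimal points and for short steps (Theorem \ref{th:rate}). The exponent is that of \cite{Xu}; the gain is in the hypothesis.
\item \emph{The limits of FWA itself.} For (\ref{FWA}), uniform continuity of $f'$ can be dropped under the Armijo rule, but under neither of the two rules of \cite{Xu}. If $f$ is only G\^ateaux differentiable, every choice of stepsizes may fail, even in a Hilbert space (Theorems \ref{th:armijo}, \ref{th:fail} and \ref{th:gateaux}). Thus both the direction and the stepsize have to be changed to obtain Theorem \ref{th:main}.
\end{itemize}

Section \ref{s:pre} fixes the notation and gives two lemmas. Section \ref{s:conv} contains the algorithm and the main theorem, and Section \ref{s:rate} the rate of convergence. Section \ref{s:plain} deals with FWA without averaging, and Section \ref{s:end} concludes.

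\section{Preliminaries}\label{s:pre}

Throughout, $C$ is a nonempty closed bounded convex subset of $X$ with diameter $\delta$, and $f,g\in\Gamma_0(X)$. We put $D=\{x\in C:\varphi(x)<\infty\}$ and always assume:
\begin{itemize}
\item[(A)] $D$ is nonempty and $f$ is continuous at each point of $D$.
\end{itemize}
The continuity is automatic if $f$ is finite on $X$, or only on an open set containing $D$. Barrier functions are therefore allowed.

Let $\mathcal A$ be the Banach space of continuous affine functions $a=\langle p,\cdot\rangle+c$, with norm $\|p\|+|c|$. We call $p\in X^*$ the slope of $a$, and extend $a$ to $X^{**}$ by $a(y)=y(p)+c$. Define
$$m(a)=\inf_{x\in C}\ \{a(x)+g(x)\},\qquad a\in\mathcal A.$$
Since $f$ and $g$ have continuous affine minorants, $\varphi^*$ and $m(a)$ are finite. The function $m$ is continuous, because $|m(a)-m(a')|\le\sup_C|a-a'|$. Moreover,
\begin{equation}\label{weak}
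a\le f\quad\Longrightarrow\quad m(a)\le\varphi^*.
\end{equation}

We use the following standard facts about the subdifferential $\partial f$.

\begin{lemma}\label{le:cvx}\cite[Chapters 1--3]{Ph}
Let $f\in\Gamma_0(X)$ be finite and continuous at $x$.
\begin{enumerate}
\item[(i)] There is an open ball about $x$ on which $f$ is Lipschitz and $\partial f$ is nonempty and uniformly bounded.
\item[(ii)] $f$ is G\^ateaux differentiable at $x$ if and only if $\partial f(x)$ is a singleton.
\item[(iii)] If $f$ is Fr\'echet differentiable at $x$, $x_k\to x$ and $u_k\in\partial f(x_k)$, then $\|u_k-f'(x)\|\to0$.
\end{enumerate}
\end{lemma}

We also use Krein's theorem: the closed convex hull of a relatively weakly compact set is weakly compact. The next lemma is a known form of a criterion of James \cite{James}. We prove it because we need exact equalities.

\begin{lemma}\label{le:james}
If $C$ is not weakly compact, there are $\{z_n\}_{n\ge0}\subset C$ and a bounded sequence $\{\xi_i\}_{i\ge0}\subset X^*$ such that $\langle\xi_i,z_n\rangle=1$ for $i\le n$ and $\langle\xi_i,z_n\rangle=0$ for $i>n$.
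\end{lemma}

\begin{proof}
The weak$^*$ closure of $C$ in $X^{**}$ contains a point $z$ with $d:=\dist(z,X)>0$. If $E\subset X$ is a finite-dimensional subspace, the restriction of $z$ to $E^\perp$ has norm $\dist(z,E)\ge d$. Hence, given $z_0,\dots,z_{n-1}$, we can choose $\eta_n\in X^*$ vanishing at these points, with $z(\eta_n)=1$ and $\|\eta_n\|\le2/d$. We then choose $z_n\in C$ with $|\langle\eta_i,z_n\rangle-1|\le2^{-n-3}$ for all $i\le n$. Thus
$$\langle\eta_i,z_n\rangle=\mathbf 1_{\{i\le n\}}+r_i(n),\qquad \|r_i\|_{\ell^1}\le\tfrac14.$$
Define bounded operators $T:\ell^1\to X^*$ and $R:\ell^1\to\ell^1$ by
$$Tc=\sum_ic_i(\eta_i-\eta_{i+1}),\qquad Rc=(\langle Tc,z_n\rangle)_n=c+\sum_ic_i(r_i-r_{i+1}).$$
Since $\|R-I\|\le\frac12$, $R$ is invertible. The functionals $\xi_i=\eta_i-TR^{-1}r_i$ have the required properties.
\end{proof}

\section{Convergence of the Averaged Frank-Wolfe Algorithm}\label{s:conv}

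The averaged Frank-Wolfe algorithm (aFWA) keeps a point $x_k\in D$ and an affine minorant $L_k\in\mathcal A$ of $f$. At iteration $k$ it takes any $u_k\in\partial f(x_k)$ and forms the linearization
$$f_k(x)=f(x_k)+\langle u_k,x-x_k\rangle.$$
It starts from any $x_0\in D$, with $L_0=f_0$. Given a trial stepsize $\tau_k\in(0,1]$, it computes
\begin{equation}\label{aFWA}
\left\{\begin{aligned}
&\hat L_k=(1-\tau_k)L_k+\tau_kf_k,\\
&\bar x_k\in\arg\min_{x\in C}\ \hat L_k(x)+g(x),\\
&\hat x_k=x_k+\tau_k(\bar x_k-x_k).
\end{aligned}\right.
\end{equation}
The trial is either accepted, in which case $(x_{k+1},L_{k+1})=(\hat x_k,\hat L_k)$, or rejected, in which case $(x_{k+1},L_{k+1})=(x_k,L_k)$. Let $\gamma_k=\tau_k$ in the first case and $\gamma_k=0$ in the second. Then, for all $k$,
\begin{equation}\label{upd}
x_{k+1}=(1-\gamma_k)x_k+\gamma_k\bar x_k,\qquad L_{k+1}=(1-\gamma_k)L_k+\gamma_kf_k.
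\end{equation}
If $f$ is smooth, $g=0$ and all trials are accepted, this is the iteration of \cite{LSG}. The new ingredient is the stepsize rule.

\subsection{Stepsizes by the Ceiling Rule}

Define the current and trial duality gaps
$$G_k=\varphi(x_k)-m(L_k),\qquad \hat G_k=\varphi(\hat x_k)-m(\hat L_k).$$
Note that $m(\hat L_k)=\hat L_k(\bar x_k)+g(\bar x_k)$ is known once (\ref{aFWA}) has been carried out.

\begin{definition}[Ceiling rule]
Take $\tau_0=1$ and any $\rho_0>G_0$. Accept the $k$th trial if and only if
\begin{equation}\label{test}
\hat G_k<(1-\tau_k/2)\rho_k.
\end{equation}
After an acceptance, set $\rho_{k+1}=(1-\tau_k/2)\rho_k$ and $\tau_{k+1}=\min\{2\tau_k,1\}$. After a rejection, set $\rho_{k+1}=\rho_k$ and $\tau_{k+1}=\tau_k/2$.
\end{definition}

By induction and (\ref{weak}), we have $x_k\in D$, $L_k\le f$ and
\begin{equation}\label{cert}
0\le\varphi(x_k)-\varphi^*\le G_k<\rho_k=\rho_0\prod_{j<k}(1-\gamma_j/2).
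\end{equation}
So the gap may increase, as long as it stays below the ceiling $\rho_k$.

\begin{remark}
Every iteration, accepted or not, costs at most one subgradient, one subproblem of the type in (\ref{FWA}), and one value of $\varphi$. One more subproblem gives $G_0$. Only $x_k$, $L_k$ and a few scalars are stored, and the norm of $X$ is never used. Testing against a reference value is the idea behind nonmonotone line searches \cite{ZH}, and doubling and halving is as in \cite{Ne15}. In our rule the reference value bounds the duality gap, and it falls by a factor which depends only on the stepsize.
\end{remark}

\begin{lemma}\label{le:step}
Put $\varepsilon_k=f(\hat x_k)-f_k(\hat x_k)\in[0,\infty]$. Then
\begin{equation}\label{step}
\hat G_k\le(1-\tau_k)G_k+\varepsilon_k.
\end{equation}
In particular, if the ceiling rule rejects the $k$th trial, then $\varepsilon_k\ge\tau_k\rho_k/2$.
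\end{lemma}

\begin{proof}
Since $f_k$ is affine and $g$ is convex,
$$\varphi(\hat x_k)\le\varepsilon_k+(1-\tau_k)\varphi(x_k)+\tau_k(f_k+g)(\bar x_k).$$
By the definition of $\bar x_k$,
$$m(\hat L_k)=(\hat L_k+g)(\bar x_k)\ge(1-\tau_k)m(L_k)+\tau_k(f_k+g)(\bar x_k).$$
Subtraction gives (\ref{step}). If (\ref{test}) fails, then $(1-\tau_k/2)\rho_k\le(1-\tau_k)\rho_k+\varepsilon_k$, which is the last assertion.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $C$ be a closed bounded convex subset of a real Banach space $X$, and let $f,g\in\Gamma_0(X)$ satisfy {\rm(A)}. Assume one of the following:
\begin{enumerate}
\item[(a)] $C$ is weakly compact;
\item[(b)] the subproblems in (\ref{aFWA}) are solvable, and every sequence $p_n\in\partial f(z_n)$, with $z_n\in D$ converging in norm to a point of $D$, is relatively weakly compact in $X^*$.
\end{enumerate}
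Let $\{x_k\}$ be generated by aFWA with the ceiling rule, with arbitrary choices of $u_k$ and $\bar x_k$. Then $\rho_k\to0$. Consequently,
$$\lim_{k\to\infty}\varphi(x_k)=\lim_{k\to\infty}m(L_k)=\varphi^*.$$
\end{theorem}

\begin{proof}
Under (a) the subproblems are solvable, because $\hat L_k+g$ is weakly lower semicontinuous. The last assertion follows from the first by (\ref{cert}). Suppose, for a contradiction, that $\rho:=\lim\rho_k>0$.

\medskip\noindent\emph{Step 1: the iterates converge in norm.}
By (\ref{cert}), $\sum\gamma_k<\infty$. Since $\tau_{k+1}\le\tau_k/2+2\gamma_k$, it follows that $\tau_k\to0$. An acceptance never decreases $\tau_k$, so infinitely many trials are rejected.

As $\|x_{k+1}-x_k\|\le\delta\gamma_k$ and $\|\hat x_k-x_k\|\le\delta\tau_k$, both $x_k$ and $\hat x_k$ converge in norm to a point $x_\infty\in C$. By (\ref{cert}) and lower semicontinuity, $x_\infty\in D$. Lemma \ref{le:cvx}(i) at $x_\infty$ shows that $\{f_k\}$ is bounded in $\mathcal A$, and that there are $M$ and $k_0$ such that
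$$\tau_k<1,\qquad\varepsilon_k\le M\tau_k\qquad(k\ge k_0).$$
The $L_k$ are convex combinations of the $f_j$, so they are bounded too. By (\ref{upd}) and (\ref{aFWA}), both $L_k$ and $\hat L_k$ converge in $\mathcal A$ to some $L_\infty$. We obtain
\begin{equation}\label{lim}
f_j(x_\infty)\to f(x_\infty),\qquad L_\infty(\bar x_j)+g(\bar x_j)\to m(L_\infty),
\end{equation}
the second relation because its left side equals $m(\hat L_j)+(L_\infty-\hat L_j)(\bar x_j)$. In particular, $\{g(\bar x_j)\}$ is bounded.

\medskip\noindent\emph{Step 2: in the limit the gap meets the ceiling.}
By (\ref{step}), $0\le G_{k+1}\le G_k+M\gamma_k$ for $k\ge k_0$. Hence $\{G_k\}$ converges. At each rejected index $k\ge k_0$,
$$(1-\tau_k/2)\rho_k-M\tau_k\le G_k<\rho_k.$$
Therefore $G_k\to\rho$. It follows that infinitely many trials are accepted, for otherwise $G_k$ and $\rho_k$ would eventually be two distinct constants. It also follows that $g(x_k)=G_k+m(L_k)-f(x_k)$ has a limit $g_\infty$, and that
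\begin{equation}\label{touch}
\rho=f(x_\infty)+g_\infty-m(L_\infty).
\end{equation}

\medskip\noindent\emph{Step 3: tail averages.}
For $k\ge k_0$ put
$$\pi_k=\prod_{j\ge k}(1-\gamma_j),\qquad\lambda_k=\pi_{k+1}-\pi_k=\gamma_k\pi_{k+1}.$$
By Steps 1 and 2, $0<\pi_k<1$ and $\pi_k\to1$. Thus $\sum_{j\ge k}\lambda_j=1-\pi_k>0$, and we may define a bounded sequence in $C\times\mathcal A\times\mathbb R$ by
$$(y_k,a_k,b_k)=\frac1{1-\pi_k}\sum_{j\ge k}\lambda_j\,\big(\bar x_j,\,f_j,\,g(\bar x_j)\big).$$
By (\ref{upd}), $\pi_{j+1}x_{j+1}=\pi_jx_j+\lambda_j\bar x_j$ and $\pi_{j+1}L_{j+1}=\pi_jL_j+\lambda_jf_j$. By convexity, $\pi_{j+1}g(x_{j+1})\le\pi_jg(x_j)+\lambda_jg(\bar x_j)$. Summation over $j\ge k$ gives
\begin{equation}\label{tail}
\begin{gathered}
x_\infty=\pi_kx_k+(1-\pi_k)y_k,\qquad L_\infty=\pi_kL_k+(1-\pi_k)a_k,\\
g_\infty\le\pi_kg(x_k)+(1-\pi_k)b_k.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: a cluster point of the tail averages.}
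By the Banach-Alaoglu theorem there is a subnet along which $y_k\to y$ weakly$^*$ in $X^{**}$, $a_k\to a\in\mathcal A$ pointwise on $X$, and $b_k\to b$. Along this subnet we also have $a_k(y)\to a(y)$. Under (a) this holds because $y\in C$. Under (b), Krein's theorem places the slopes of the $a_k$ in a weakly compact set. On that set the weak and weak$^*$ topologies agree, so the slopes converge weakly. In both cases,
\begin{equation}\label{r}
r_k:=a(y_k)-a_k(y)+b_k-b\to0\quad\text{along the subnet.}
\end{equation}
Averaging (\ref{lim}) over $j\ge k$ and passing to the limit, we get
\begin{equation}\label{eqs}
a(x_\infty)=f(x_\infty),\qquad L_\infty(y)+b=m(L_\infty).
\end{equation}
In the same way, the inequalities $f_j\le f$ and $L(\bar x_j)+g(\bar x_j)\ge m(L)$ give
\begin{equation}\label{ineqs}
a\le f,\qquad L(y)+b\ge m(L)\quad\text{for every }L\in\mathcal A.
\end{equation}

\medskip\noindent\emph{Step 5: the contradiction.}
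Let $k\ge k_0$. Using (\ref{touch}) and (\ref{eqs}), then (\ref{tail}), and then (\ref{ineqs}), we find
\begin{align*}
\rho&=a(x_\infty)+g_\infty-L_\infty(y)-b\\
&\le\pi_k\big[a(x_k)+g(x_k)-L_k(y)-b\big]+(1-\pi_k)r_k\\
&\le\pi_kG_k+(1-\pi_k)r_k.
\end{align*}
On the other hand, $1-\gamma/2\ge\sqrt{1-\gamma}$ on $[0,1]$, so $\rho\ge\sqrt{\pi_k}\,\rho_k\ge\sqrt{\pi_k}\,G_k$ by (\ref{cert}). Hence
$$r_k\ge\frac{\rho\,(1-\sqrt{\pi_k})}{1-\pi_k}=\frac{\rho}{1+\sqrt{\pi_k}}\ge\frac\rho2\qquad\text{for all }k\ge k_0.$$
This contradicts (\ref{r}).
\end{proof}

\begin{remark}
Condition (a) always holds if $X$ is reflexive. The compactness required in (b) holds if $f$ is Fr\'echet differentiable on $D$, by Lemma \ref{le:cvx}(iii). It also holds if $f=F\circ T$, where $F$ is a continuous convex real function and $T$ is a weakly compact linear operator, since then $\partial f(x)=T^*\partial F(Tx)$ and $T^*$ is weakly compact.
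\end{remark}

\begin{remark}
The cancellation in (\ref{r}) is the one which makes the gap decrease along continuous-time best response dynamics in finite dimensions \cite{HS}. Weak compactness enters through an exchange of limits, as in Grothendieck's criterion \cite{Gr}. The role of the ceiling rule is to turn a failure to converge into a single trajectory of finite length, to which these two ideas can be applied.
\end{remark}

\subsection{Necessity of Weak Compactness}

If $C$ is not weakly compact, some linear subproblems have no solution. The next result shows that convergence may fail even when all the subproblems which occur are solved exactly.

\begin{theorem}\label{th:nec}
Suppose $C$ is not weakly compact. Then there are Lipschitz convex functions $f,g$ on $X$ and a point $x_0\in C$ such that (\ref{P}) has a solution and the following holds. Whatever the trial stepsizes, and whichever trials are accepted, $u_k$ and $\bar x_k$ can be chosen in (\ref{aFWA}) so that $\varphi(x_k)=\varphi^*+1$ for all $k$.
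\end{theorem}

\begin{proof}
Take $z_n$ and $\xi_i$ from Lemma \ref{le:james}, and put $w_i=\xi_1-2\xi_{i+2}$ for $i\ge0$. Then
$$\langle w_i,z_n\rangle=\begin{cases}0,&n=0,\\ 1,&1\le n\le i+1,\\ -1,&n\ge i+2.\end{cases}$$
Let $K=\overline{\conv}\{z_n\}$ and $B=\sup_i\|w_i\|$, and define
$$f(x)=\max\{0,\sup_i\langle w_i,x\rangle\},\qquad g(x)=B\dist(x,K).$$
Then $\varphi^*=\varphi(z_0)=0$. Since $|w_i|\le1$ on $K$, we have $w_i+g\ge-1$ on $X$.

Start from $x_0=z_1$. Suppose that $x_k\in\conv\{z_1,\dots,z_{k+1}\}$ and $f_j=w_j$ for $j<k$. Then $\varphi(x_k)=f(x_k)=\langle w_k,x_k\rangle=1$. So we may take $u_k=w_k$, which gives $f_k=w_k$. Now $\hat L_k\in\conv\{w_0,\dots,w_k\}$, and $\hat L_k+g$ attains its lower bound $-1$ at $z_{k+2}$. The choice $\bar x_k=z_{k+2}$ completes the induction.
\end{proof}

Together with Theorem \ref{th:main}, this shows that $C$ is weakly compact if and only if $\varphi(x_k)\to\varphi^*$ along every infinite run of aFWA with the ceiling rule, for all Lipschitz convex $f$ and $g$. Triangular patterns like the one above are a familiar obstruction in infinite games \cite{AADDF,Hol}.

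\subsection{Stepsizes by Open Loop Rule}

Suppose now that the stepsizes $\tau_k=\gamma_k$ are prescribed and every trial is accepted. Then Theorem \ref{th:main} becomes false, even for Lipschitz $f$ and the usual choices $\gamma_k=2/(k+2)$ and $\gamma_k=1/(k+1)$.

\begin{eg}\label{eg:open}
Let $\gamma_0=1$, $0<\gamma_k<1$ for $k\ge1$, and $\sum\gamma_k=\infty$. Put $t_0=0$, $t_1=1$ and $t_{k+1}=t_k/(1-\gamma_k)$ for $k\ge1$. Then $t_k\uparrow\infty$ and $t_{k+1}-t_k=\gamma_kt_{k+1}$. In $X=c_0$, with coordinates indexed by $i\ge0$, define
$$z_j(i)=\frac{t_j+t_{j+1}}{t_i}\quad(i>j),\qquad z_j(i)=-\frac{t_i+t_{i+1}}{t_{j+1}}\quad(i\le j).$$
The sequence $\{z_j\}$ is bounded and tends to $0$ coordinatewise, hence weakly. So $C=\overline{\conv}\{z_j\}$ is weakly compact and contains $0$. Let $f(x)=\sup_ix(i)$, $g=0$ and $x_0=0$; then $\varphi^*=0$.

We claim that one may take $u_k=e_k^*$, the $k$th coordinate functional, and $\bar x_k=z_k$. Clearly $e_0^*\in\partial f(0)$. If these choices have been made before step $k\ge1$, then $t_kx_k=\sum_{j<k}(t_{j+1}-t_j)z_j$, so
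$$t_kx_k(i)=t_k^2/t_i\quad(i\ge k),\qquad t_kx_k(i)\le t_i\quad(i<k).$$
Hence $f(x_k)=x_k(k)=1$ and $e_k^*\in\partial f(x_k)$. Next, for $k\ge0$ we have $t_{k+1}\hat L_k=\sum_{i\le k}(t_{i+1}-t_i)e_i^*$, so
$$t_{k+1}\hat L_k(z_j)=-t_{k+1}^2/t_{j+1}\quad(j\ge k),\qquad t_{k+1}\hat L_k(z_j)\ge-t_{j+1}\quad(j<k).$$
Hence $z_k$ minimizes $\hat L_k$ over $C$. The claim follows, and $f(x_k)=1$ for all $k\ge1$.
\end{eg}

\subsection{Convergence of Iterates}

The iterates of FWA need not converge, even for smooth problems in finite dimensions \cite{BCP}. However, $\rho_k$ is a computable error bound, so Theorem \ref{th:main} can be combined with the classical Tikhonov argument. Recall that a norm has the Kadec-Klee property if $z_n\to z$ weakly and $\|z_n\|\to\|z\|$ together imply $\|z_n-z\|\to0$.

\begin{cor}
Let $C$ be weakly compact, and use the ceiling rule.
\begin{enumerate}
\item[(i)] Every weak cluster point of $\{x_k\}$ solves (\ref{P}). If the solution is unique, $\{x_k\}$ converges weakly to it.
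\item[(ii)] Suppose the norm is strictly convex and has the Kadec-Klee property. Apply aFWA with $f+\frac1n\|\cdot\|$ in place of $f$, and let $z_n$ be the first iterate with $\rho_k\le n^{-2}$. Then $\{z_n\}$ converges in norm to the solution $x^\dagger$ of (\ref{P}) of least norm.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from Theorem \ref{th:main} and the weak lower semicontinuity of $\varphi$. In (ii), $x^\dagger$ exists and is unique because the solution set is nonempty, convex and weakly compact. The point $z_n$ exists by Theorem \ref{th:main}, and (\ref{cert}) gives
$$\varphi(z_n)+\tfrac1n\|z_n\|\le\varphi^*+\tfrac1n\|x^\dagger\|+\tfrac1{n^2}.$$
Thus $\varphi(z_n)\to\varphi^*$ and $\|z_n\|\le\|x^\dagger\|+\frac1n$. So $x^\dagger$ is the only weak cluster point of $\{z_n\}$, and $\|z_n\|\to\|x^\dagger\|$. The Kadec-Klee property finishes the proof.
\end{proof}

\section{Rate of Convergence of the Averaged Frank-Wolfe Algorithm}\label{s:rate}

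\subsection{Local Curvature Constant of Order $\sigma$}

By Theorem \ref{th:main}, the iterates eventually stay in every sublevel set above the optimal one, however irregular $f$ is elsewhere. This allows us to localize the curvature constant of \cite{Xu}.

\begin{definition}
For $\sigma\in(1,2]$ and $\eta\in(0,\infty]$, let
$$C^{(\sigma)}_{f,\eta}=\sup\ \frac{\sigma}{\gamma^\sigma}\Big(f(x+\gamma(s-x))-f(x)-\gamma\langle u,s-x\rangle\Big),$$
where the supremum is over $x\in D$ with $\varphi(x)\le\varphi^*+\eta$, $u\in\partial f(x)$, $s\in C$ and $0<\gamma\le\min\{\eta,1\}$. The \emph{local curvature constant of order $\sigma$} is
$$C^{(\sigma)}_{f,0}=\inf_{\eta>0}C^{(\sigma)}_{f,\eta}.$$
\end{definition}

For differentiable $f$ we have $C^{(\sigma)}_{f,0}\le C^{(\sigma)}_{f,\infty}\le C_f^{(\sigma)}$, where $C_f^{(\sigma)}$ is the constant of \cite{Xu}.

\begin{remark}
Suppose $C$ is norm compact, and $f$ has a $\nu$-H\"older derivative with constant $H$ on some open set $U$ containing the solution set. The sets $\{x\in C:\varphi(x)\le\varphi^*+\eta\}$ are compact and decrease to the solution set. So for small $\eta$, all segments $[x,x+\gamma(s-x)]$ in the definition lie in $U$. Integrating $f'$ along them gives $C_{f,0}^{(1+\nu)}\le H\delta^{1+\nu}$.
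\end{remark}

\begin{eg}
This is a variant of Nesterov's example \cite{Ne18}. Let $C\subset\mathbb R^2$ be the triangle with vertices $(0,0)$ and $(\pm1,1)$, let $g=0$, and let $f(s,t)=\max\{t,\,2|s|+\frac32t-\frac14\}$. Near the unique solution $(0,0)$ the function is linear, so $C_{f,0}^{(\sigma)}=0$. On the edge $t=1$, however, the subgradients $(\pm2,\frac32)$ lead to the vertices $(\mp1,1)$. With these subgradients (\ref{FWA}) never leaves that edge, on which $f\ge\frac54$. Thus a local hypothesis is of no use to (\ref{FWA}).
\end{eg}

\subsection{Stepsizes by the Ceiling Rule}

In the next theorem $k$ counts all iterations, including the rejected ones.

\begin{theorem}\label{th:rate}
Let $\{x_k\}$ be generated by aFWA with the ceiling rule, and let $\sigma\in(1,2]$.
\begin{enumerate}
\item[(i)] If $C_{f,\infty}^{(\sigma)}<\infty$, then
$$\varphi(x_k)-\varphi^*<\rho_k\le\frac{\max\{\rho_0,\,2C_{f,\infty}^{(\sigma)}\}}{(1+k/6)^{\sigma-1}},\qquad k\ge0.$$
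\item[(ii)] Under the assumptions of Theorem \ref{th:main},
$$\limsup_{k\to\infty}\ k^{\sigma-1}\big(\varphi(x_k)-\varphi^*\big)\le\limsup_{k\to\infty}\ k^{\sigma-1}\rho_k\le8\,C_{f,0}^{(\sigma)}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu=\sigma-1$. For a constant $\Lambda>0$, consider the inequality
\begin{equation}\label{inv}
\rho_k\le\Lambda\tau_k^\nu.
\end{equation}
It is preserved by an acceptance. Suppose the $k$th trial is rejected and
\begin{equation}\label{curv}
\varepsilon_k\le\frac{\Lambda}{2\sigma}\tau_k^\sigma.
\end{equation}
Since $2^\sigma\le2\sigma$, Lemma \ref{le:step} gives $\rho_k\le\Lambda(\tau_k/2)^\nu$. That is, (\ref{inv}) holds at $k+1$.

Assume for the moment that (\ref{inv}) holds for all $k\ge k_1$, and put $q_k=(\Lambda/\rho_k)^{1/\nu}$. Then $q_k\ge1/\tau_k\ge1$ for $k\ge k_1$. At an accepted index $k\ge k_1$,
$$q_{k+1}=q_k(1-\tau_k/2)^{-1/\nu}\ge q_k\Big(1+\frac{\tau_k}{2\nu}\Big)\ge q_k+\frac1{2\nu}.$$
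Let $n_+$ and $n_-$ be the numbers of accepted and rejected trials with index in $[k_1,k)$. Then $n_+\le2\nu(q_k-1)$. Also $1/q_k\le\tau_k\le2^{n_+-n_-}$, so $n_-\le n_++\log_2q_k$. Therefore
\begin{equation}\label{count}
k-k_1\le4\nu(q_k-1)+\log_2q_k.
\end{equation}

(i) Take $\Lambda=\max\{\rho_0,2C_{f,\infty}^{(\sigma)}\}$. Then (\ref{inv}) holds at $k=0$ and (\ref{curv}) holds for all $k$, so we may take $k_1=0$. Since $\log_2q\le2(q-1)$ for $q\ge1$, (\ref{count}) yields $q_k\ge1+k/6$, as required.

(ii) We may assume $C_{f,0}^{(\sigma)}<\infty$. Take any $\Lambda>2C_{f,0}^{(\sigma)}$, and then $\eta\in(0,1]$ with $2C_{f,\eta}^{(\sigma)}\le\Lambda$. By Theorem \ref{th:main} there is $k_0$ such that
$$\rho_k\le\min\{\eta,\Lambda(\eta/2)^\nu\},\qquad k\ge k_0.$$
Suppose a trial with index $k\ge k_0$ is rejected. If $\tau_k\le\eta$, then (\ref{curv}) holds by (\ref{cert}). If $\tau_k>\eta$, then $\tau_{k+1}>\eta/2$. In both cases (\ref{inv}) holds at $k+1$. Hence (\ref{inv}) holds at all indices after the first such rejection. If there is no such rejection, then $\tau_k$ is eventually nondecreasing while $\rho_k\to0$, and again (\ref{inv}) holds for all large $k$.

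Thus (\ref{count}) is valid for some $k_1$. As $q_k\to\infty$, it gives $\limsup k/q_k\le4\nu\le4$, whence $\limsup k^\nu\rho_k\le4\Lambda$. Now let $\Lambda\downarrow2C_{f,0}^{(\sigma)}$.
\end{proof}

\section{The Frank-Wolfe Algorithm without Averaging}\label{s:plain}

We return to (\ref{FWA}) and ask how far the smoothness hypothesis of \cite{Xu} can be weakened when only the stepsizes may be changed.

\subsection{Stepsizes by the Armijo Rule}

Let $f_k$ be the linearization of $f$ at $x_k$, and put $\Delta_k=\varphi(x_k)-m(f_k)$. By (\ref{weak}), $\Delta_k\ge\varphi(x_k)-\varphi^*$. The algorithm stops if $\Delta_k=0$. Otherwise $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{armijo}
\varphi(x_k+\gamma(\bar x_k-x_k))\le\varphi(x_k)-\gamma\Delta_k/2.
\end{equation}
This rule is classical; see \cite{KW,Ya} for its use in (\ref{FWA}). The next proof is the usual backtracking argument, with the finite length of the trajectory taking the place of compactness.

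\begin{theorem}\label{th:armijo}
Suppose $f$ is Fr\'echet differentiable at each point of $D$, $x_0\in D$, and the subproblems in (\ref{FWA}) are solvable. Then FWA with the Armijo rule either stops at a solution or satisfies $\varphi(x_k)\downarrow\varphi^*$.
\end{theorem}

\begin{proof}
Put $x_k(\gamma)=x_k+\gamma(\bar x_k-x_k)$ and $\varepsilon_k(\gamma)=(f-f_k)(x_k(\gamma))$. By convexity of $g$,
\begin{equation}\label{desc}
\varphi(x_k(\gamma))\le\varphi(x_k)-\gamma\Delta_k+\varepsilon_k(\gamma).
\end{equation}
Since $\varepsilon_k(\gamma)=o(\gamma)$ as $\gamma\to0$, the rule is well defined.

Suppose the run is infinite and $\theta:=\lim\varphi(x_k)-\varphi^*>0$. Then $\Delta_k\ge\theta$, and (\ref{armijo}) gives $\sum\gamma_k<\infty$. So $x_k$ converges in norm to some $x_\infty\in D$. For large $k$ the stepsize $2\gamma_k$ violates (\ref{armijo}), and (\ref{desc}) yields $\varepsilon_k(2\gamma_k)>\gamma_k\theta$. For large $k$ there is also some $v_k\in\partial f(x_k(2\gamma_k))$, and the subgradient inequality gives
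$$\varepsilon_k(2\gamma_k)\le2\gamma_k\delta\,\|v_k-f'(x_k)\|.$$
By Lemma \ref{le:cvx}(iii) at $x_\infty$, the right side is $o(\gamma_k)$. This is a contradiction.
\end{proof}

\subsection{Stepsizes by Line Minimization and Open Loop Rule}

Theorem \ref{th:armijo} is false for both of the rules used in \cite{Xu}. A related phenomenon is known for greedy approximation in spaces which are not uniformly smooth \cite{DGDS}. Our examples rest on an interpolation lemma.

\begin{lemma}\label{le:interp}
Let $w_n\to0$ weakly in $\ell^2$, let $c>0$, and put $a_n=\langle w_n,\cdot\rangle-c$. Suppose the points $x_n\in\ell^2$ satisfy $a_n(x_n)>\max\{0,a_i(x_n)\}$ for all $i\ne n$. Then there is a Lipschitz convex function $f\ge0$ on $\ell^2$, with locally Lipschitz Fr\'echet derivative, such that
$$f(0)=0,\qquad f'(x_n)=w_n,\qquad f(x_n)\ge a_n(x_n)/2.$$
\end{lemma}

\begin{proof}
Since $a_i(x_n)\to-c$ as $i\to\infty$, the number
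$$\mu_n=a_n(x_n)-\sup_{i\ne n}\max\{0,a_i(x_n)\}$$
is positive. Define
$$f(x)=\sup_\lambda\ \sum_i\Big(\lambda_ia_i(x)-\frac{\mu_i}2\lambda_i^2\Big),$$
where $\lambda$ ranges over the finitely supported nonnegative sequences with sum at most $1$. Since $\{w_n\}$ is bounded, $f$ is convex and Lipschitz. Also $f\ge0=f(0)$.

Every point has a neighborhood on which all but finitely many $a_i$ are negative, and there the corresponding $\lambda_i$ may be taken to be zero. So, locally, $f$ is a continuous affine map into some $\mathbb R^N$ followed by the conjugate of a strongly convex function. Hence $f'$ exists, is locally Lipschitz, and equals $\sum\lambda_iw_i$, where $\lambda$ is the maximizer.

Now take $x=x_n$, and let $\lambda$ be the $n$th unit vector. The $n$th partial derivative of the concave objective at $\lambda$ is $a_n(x_n)-\mu_n$. It is nonnegative and at least as large as each of the other partial derivatives $a_i(x_n)$. So $\lambda$ is the maximizer. Therefore $f'(x_n)=w_n$ and $f(x_n)=a_n(x_n)-\mu_n/2\ge a_n(x_n)/2$.
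\end{proof}

\begin{theorem}\label{th:fail}
Let $X=\ell^2$ and $g=0$. Let the stepsizes be given either by line minimization over $[0,1]$, or by any prescribed sequence $\{\gamma_k\}\subset(0,1]$ with $\sum\gamma_k=\infty$. Then there are a weakly compact convex set $C$, a point $x_0\in C$, and a Lipschitz convex function $f$ with locally Lipschitz Fr\'echet derivative, such that the iterates of (\ref{FWA}) are uniquely determined and
$$f(x_k)-\min_Cf\ge\tfrac1{12}\qquad\text{for all }k.$$
\end{theorem}

\begin{proof}
We use the following observation. Let $C=\overline{\conv}(V\cup\{v\})$ with $V$ bounded, and suppose $\langle w,\cdot\rangle$ is nonnegative on $V$ and negative at $v$. Then $v$ is its only minimizer on $C$, since every point of $C$ lies on a segment joining $v$ to a point of $\overline{\conv}\,V$.

\medskip\noindent\emph{Line minimization.}
Let $\{e_n\}_{n\ge-1}$ be orthonormal and let $C=\overline{\conv}\{e_n:n\ge0\}$, which contains $0$. For $n\ge0$ put
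$$\alpha_n=2+2\cdot4^{-n},\qquad\beta_n=2+4^{-n},\qquad w_n=\alpha_ne_{n-1}+\beta_ne_n-e_{n+1}.$$
Since $\beta_n>\alpha_{n+1}$, Lemma \ref{le:interp} applies with $c=1$ and $x_n=e_n$. It gives $f$ with $\min_Cf=0$ and $f(e_n)\ge\frac12$. The subproblem at $e_n$ has the unique solution $e_{n+1}$. Moreover,
$$\langle f'(e_{n+1}),e_{n+1}-e_n\rangle=\beta_{n+1}-\alpha_{n+1}<0,$$
so $f$ decreases strictly along the segment from $e_n$ to $e_{n+1}$. Hence FWA started at $e_0$ generates $x_k=e_k$.

\medskip\noindent\emph{Prescribed stepsizes.}
Split $\{0,1,2,\dots\}$ into consecutive finite intervals $I_1,I_2,\dots$, each as short as possible subject to $\prod_{j\in I_r}(1-\gamma_j)\le\frac12$. Let $\{e_r\}_{r\ge0}\cup\{h_k\}_{k\ge0}$ be an orthonormal system. Put
$$v_k=e_r+h_k\quad(k\in I_r),\qquad x_0=e_0,\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kv_k.$$
The set $C=\overline{\conv}\{e_0,v_0,v_1,\dots\}$ contains $0$, because $v_k\to0$ weakly.

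Let $p_k$ be the orthogonal projection of $x_k$ onto the closed span of the $e_r$. Its coordinates are nonnegative and sum to $1$, and $p_k\to0$ weakly. For $k\in I_r$, the coordinates of $p_k$ along $e_{r-1}$ and $e_r$ sum to at least $\frac12$, so $\|p_k\|>\frac13$. Also, for $k\in I_r$, the last nonzero coordinate of $p_{k+1}$ is the one along $e_r$, and it increases strictly with $k\in I_r$. Hence the $p_k$ are distinct, and so no two of them are proportional.

Put $w_k=p_k/\|p_k\|-2h_k$, which tends weakly to $0$. We have $\langle h_k,x_k\rangle=0$ and $\langle h_i,x_k\rangle\ge0$. By the strict Cauchy-Schwarz inequality,
$$\langle w_i,x_k\rangle<\|p_k\|=\langle w_k,x_k\rangle\qquad(i\ne k).$$
Lemma \ref{le:interp} with $c=\frac16$ gives $f$ with $\min_Cf=0$, $f'(x_k)=w_k$ and $f(x_k)\ge\frac1{12}$. Finally, $\langle w_k,v_k\rangle\le-1$, while $w_k$ is nonnegative at the other generators of $C$. So $v_k$ is the unique solution of the $k$th subproblem, and $\{x_k\}$ is the sequence generated by FWA.
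\end{proof}

\subsection{Arbitrary Stepsizes}

Our last result shows that Fr\'echet differentiability cannot be replaced with G\^ateaux differentiability in Theorem \ref{th:armijo}, whichever stepsize rule is used.

\begin{theorem}\label{th:gateaux}
There are a weakly compact convex subset $C$ of a Hilbert space, a point $x_0\in C$, and a Lipschitz, convex, everywhere G\^ateaux differentiable function $f$ with the following property. For $g=0$ and every sequence $\{\gamma_k\}\subset[0,1]$, the iterates of (\ref{FWA}) are uniquely determined and satisfy $f(x_k)-\min_Cf\ge\frac14$ for all $k$.
\end{theorem}

\begin{proof}
Index the coordinates of $\ell^2$ by $n\ge1$, and let $\alpha=(4^{-n})_n$, so that $\|\alpha\|<\frac12$. Define
\begin{gather*}
U=\Big\{u\in\ell^2:\|u\|^2+\sum_n2^{-n}|u_n|\le1\Big\},\\
F(y)=\max_{u\in U}\Big\{\langle u,y-\alpha\rangle-\frac12\sum_n\alpha_nu_n^2\Big\}.
\end{gather*}
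The function $F$ is convex and $1$-Lipschitz, and $F\ge0=F(\alpha)$. It is the conjugate of a function in $\Gamma_0(\ell^2)$, so $\partial F(y)$ is the set of maximizers. This set is a singleton by strict concavity. Hence $F$ is G\^ateaux differentiable, by Lemma \ref{le:cvx}(ii).

We claim that if $y$ is finitely supported, then $u=F'(y)$ is finitely supported and $\|u\|>\frac12$. The constraint defining $U$ is continuous, convex and strictly satisfied at $0$, so it has a Lagrange multiplier $\lambda\ge0$. For $n$ beyond the support of $y$, the coordinate $u_n$ therefore maximizes
$$s\mapsto-\alpha_ns-(\alpha_n/2+\lambda)s^2-\lambda2^{-n}|s|,\qquad s\in\mathbb R.$$
If $\lambda=0$, then $u_n=-1$ for all large $n$, which is impossible in $\ell^2$. Hence $\lambda>0$, and for such $n$ we have $u_n=0$ as soon as $4^{-n}\le\lambda2^{-n}$. Moreover, the constraint is active, so $1\le\|u\|^2+\|u\|$ and $\|u\|>\frac12$. This proves the claim.

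In $X=\ell^2\times\mathbb R$, take
$$C=\{(y,t):\|y\|\le t\le1\},\qquad f(y,t)=F(y)+t/2,\qquad x_0=(0,1).$$
Suppose $x_k=(y_k,1)$ with $y_k$ finitely supported, and let $u=F'(y_k)$. For fixed $t$, the least value of $\langle u,y\rangle+t/2$ on $C$ is $t(\frac12-\|u\|)$. By the claim, the subproblem has the unique solution $(-u/\|u\|,1)$, and $x_{k+1}$ has the same form as $x_k$. Thus $f(x_k)\ge\frac12$ for all $k$, whereas $\min_Cf\le f(\alpha,\|\alpha\|)<\frac14$.
\end{proof}

\begin{remark}
The proof only uses that $x_{k+1}\in\conv\{x_0,\bar x_0,\dots,\bar x_k\}$. It therefore applies equally to the away-step and fully corrective versions of FWA. By Theorem \ref{th:main}, aFWA with the ceiling rule converges on the problems of Example \ref{eg:open} and of Theorems \ref{th:fail} and \ref{th:gateaux}.
\end{remark}

\section{Conclusion}\label{s:end}

We have examined how much regularity of $f$ a Frank-Wolfe method needs in order to solve (\ref{P}) over a weakly compact convex subset of a Banach space. In summary:
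\begin{itemize}
\item With averaging and the ceiling rule, continuity of $f$ is enough, and weak compactness of $C$ is exactly the condition for this.
\item The same algorithm has the rate $O(1/k^{\sigma-1})$ whenever the local curvature constant of order $\sigma$ is finite.
\item Without averaging, Fr\'echet differentiability is enough for the Armijo rule, but not for line minimization or the open loop rule. G\^ateaux differentiability is not enough for any rule.
\end{itemize}
The proof of Theorem \ref{th:main} is by contradiction and gives no rate when $f$ is nonsmooth at the solutions. We have not determined how the speed of the ceiling rule depends on the geometry of $C$ in that case.

\end{document}
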